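# Limits of Uniformly Sharp Inference for Conditional Distributions of Treatment Effects under Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether inference on the conditional distribution of the effects of an endogenous treatment can be extended from Makarov-type bounds to the identified set itself. We use the two stochastic dominance assumptions of Lee (2021), assume twice differentiable dependence on $d$ covariates, and measure error by the Hausdorff distance generated by the supremum norm. The bounds can be estimated at the rate $\epsilon_n=n^{-2/(4+d)}$. So can the identified set, if only one assumption is imposed. When both are imposed, the optimal rate is $\epsilon_n^{2/3}$ even if the observed outcomes are known to be normal with unit variance and bounded means. Without covariates, this is a cube-root rate in a normal location model. For compactly supported $\beta$-Hölder outcome densities, the optimal exponent is $\min\{\beta/(\beta+1),2/3\}$. Without smoothness in the outcome, the optimal rate is set by the number of steps of a staircase between the two observed distribution functions. If that number is unrestricted, no estimator is uniformly consistent.

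## 1 Introduction

This paper determines how accurately a sample can reveal which distributions of treatment effects are compatible with the population. Our starting point is Lee (2021), who studies an endogenous binary treatment without an instrument. He imposes one stochastic dominance assumption on selection and one on response. He then combines them with the bounds of Makarov (1982) and Rüschendorf (1982) to obtain confidence bands for the conditional distribution function of the effect. Such bounds are not uniformly sharp: a distribution function can lie between them and still be incompatible with the population (Firpo and Ridder, 2019). Lee leaves inference for uniformly sharp bounds open.

We take the target to be the identified set of distribution functions, and we keep Lee's supremum norm. An estimate of this set with Hausdorff error $r$ gives, to within $r$, the sharp bounds on the mean of every function of the effect with total variation at most one. With $d$ covariates and two derivatives in the covariates, Lee's bounds can be estimated at the rate $\epsilon_n=n^{-2/(4+d)}$.

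Our main result is that, under both assumptions, the identified set cannot be estimated at this rate, however smooth the outcome densities are. Start from treated and untreated outcomes with a common smooth density with monotone tails, and separate them by a location shift of order $\mu$. The bounds move by $O(\mu)$, but the identified set moves by exactly the order $\mu^{2/3}$. We deduce that the optimal rate is $\epsilon_n^{2/3}$ when the observed outcomes are normal with unit variance and bounded means. For compactly supported $\beta$-Hölder densities, it is $\epsilon_n^{\beta/(\beta+1)}$ when $\beta<2$, and the exponent stays at $2/3$ for all $\beta\ge2$.

The exponent comes from a distribution of effects with two scales. The large effects are odd multiples of a fixed length, and they are as frequent as the marginals allow. This forces the outcomes of the remaining units, taken modulo a period, to have a density with corners. Giving those units effects $\pm\ell$ modulo the period is then infeasible by a margin of order $\ell^2$. It becomes feasible once the counterfactual distribution function may oscillate with amplitude $\ell^3$.

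We also show when the extension has no cost in rate. Under either assumption alone, the identified set is a Lipschitz function of the observed distribution functions, without any smoothness in the outcome. Under both, the worst-case loss is proportional to the number of steps of a staircase that fits approximately between those functions.

This paper contributes to two strands of the literature. The first concerns inference for partially identified distributions. Fan and Park (2010) treat the Makarov bounds at a point. Firpo, Galvao, and Parker (2021), Lee (2021), and Imai and Okamoto (2026) construct uniform bands from pointwise bounds. To our knowledge, neither an upper nor a lower rate was known for the identified set in Lee's model.

The second strand concerns the possible laws of a sum with given marginals. Marx (2020) shows that the known first- and second-order dominance bounds do not characterize them. Mao, Wang, and Wang (2019) study uniform marginals, and Chaudhary and Khandelwal (2026) characterize the set for two uniforms. We borrow from these two papers the device of reducing a coupling modulo a lattice. Bartl et al. (2017) prove transport duality when the marginals are bounded in stochastic order, and Fan, Park, and Xu (2023) study the continuity of bounds over Wasserstein neighborhoods. Kim (2014) and Côté and Wang (2026) impose almost sure monotone response with given marginals. Our contribution is to quantify how the whole set moves in the supremum norm. The passage from such a modulus of continuity to a rate follows Le Cam's two-point method and Donoho and Liu (1991).

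Section 2 presents the model and the sensitivity results. Section 3 constructs a confidence set, Section 4 gives the optimal rates, and Section 5 concludes. Proofs are in the Appendix.

We use the following notation. Laws are identified with their distribution functions. The supremum norm is $\|\cdot\|$, the $L^1$ norm is $\|\cdot\|_1$, and $\mathrm v(f)$ is the total variation of a function $f$. The median of three numbers is $\operatorname{med}$. For sets of distribution functions,
$$e(\mathcal A,\mathcal B)=\sup_{H\in\mathcal A}\inf_{H'\in\mathcal B}\|H-H'\|,$$
and the Hausdorff distance is $\max\{e(\mathcal A,\mathcal B),e(\mathcal B,\mathcal A)\}$. Positive constants $c$ and $C$ may change from line to line.

## 2 Model and Identification

### 2.1 The Identified Set

We observe a treatment $D\in\{0,1\}$, covariates $X\in\mathbb R^d$, and the outcome $Y=DY_1+(1-D)Y_0$. The case $d=0$ means that there are no covariates. The parameter is the law of $\Delta=Y_1-Y_0$ at a fixed covariate value, which we take to be $0$. Write $F_{j|k}(y)=\Pr(Y_j\le y\mid D=k,X=0)$. The data identify
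$$F=F_{1|1},\qquad G=F_{0|0},\qquad p=\Pr(D=1\mid X=0).$$

**Assumption 2.1.** $F_{j|1}\le F_{j|0}$ for $j=0,1$.

**Assumption 2.2.** $F_{1|k}\le F_{0|k}$ for $k=0,1$.

These are Lee's assumptions. The first is the positive selection condition of Blundell et al. (2007), and the second is a distributional form of the monotone response condition of Manski (1997). Together they say exactly that both $F_{0|1}$ and $F_{1|0}$ lie between $F$ and $G$. In particular, they require $F\le G$.

A *band* is a pair $L\le U$, where $L$ is a distribution function or the constant $0$, and $U$ is a distribution function or the constant $1$. Let $\mathcal T(F;L,U)$ be the set of laws of $V-W$, where $V\sim F$ and the distribution function of $W$ lies in the band. Let $\mathcal T^-(F;L,U)$ be the corresponding set for $W-V$. Dependence within each treatment group is unrestricted, so the identified set under both assumptions is
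$$\Theta(F,G,p)=p\,\mathcal T(F;F,G)+(1-p)\,\mathcal T^-(G;F,G).\tag{1}$$
Under Assumption 2.1 alone, the two bands in (1) become $(0,G)$ and $(F,1)$. Under Assumption 2.2 alone, they become $(F,1)$ and $(0,G)$. Under unconfoundedness, the identified set is $\mathcal T(F;G,G)$.

We allow the potential outcomes to have atoms. Our lower bounds use only absolutely continuous potential outcomes, so they also hold if atoms are excluded.

Under both assumptions, Lee's bounds on $\Pr(\Delta\le\delta\mid X=0)$ are
$$\sup_y\{F(y)-G(y-\delta)\}_+\quad\text{and}\quad1-\sup_y\{F_Y(y-\delta)-F_Y(y)\}_+,$$
where $F_Y=pF+(1-p)G$. They are Lipschitz in $(F,G,p)$.

### 2.2 Sensitivity of the Identified Set

The first theorem shows that the identified set is not Lipschitz.

**Theorem 2.1.** *Let $F_*$ have a density $f\in C^4(\mathbb R)$ whose first four derivatives are integrable. Suppose that $f$ is monotone on $(-\infty,-T]$ and on $[T,\infty)$ for some $T$. Put $\Theta_\mu=\Theta(F_*(\cdot-\mu),F_*(\cdot+\mu),p)$. There are $c,C,\mu_0>0$, depending only on $f$, such that*
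$$c\mu^{2/3}\le e(\Theta_\mu,\Theta_0)\le C\mu^{2/3}\qquad\text{for }0<\mu\le\mu_0.$$

The theorem covers the normal, logistic, and Student densities, and every compactly supported $C^4$ density. The Hausdorff distance to $\Theta_0$ is the analogue for sets of Lee's Kolmogorov–Smirnov functional, and it has infinite derivative along this path. Hence the directional delta method of Fang and Santos (2019), on which his inference rests, does not apply to it.

The sensitivity is not confined to $F=G$. Take $R>1$ with $cR^{2/3}\ge2C$. For small $\mu$, the triangle inequality gives $e(\Theta_{R\mu},\Theta_\mu)\ge C\mu^{2/3}$. Subdividing $[\mu,R\mu]$ shows that, for each $\epsilon\le\mu$, some step of length at most $\epsilon$ moves the set by at least $(C/R)\epsilon\mu^{-1/3}$.

We next give upper bounds for general perturbations. Call two triples *$\epsilon$-close* if $\|F-F'\|$, $\|G-G'\|$, and $|p-p'|$ are at most $\epsilon$. Write $\Theta$ and $\Theta'$ for their identified sets.

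The *staircase number* $N(L,U;\epsilon)$ is the least number of support points of a distribution $S$ with $L-\epsilon\le S\le U+\epsilon$. It never exceeds $\lceil1/\epsilon\rceil$. If $F$ and $G$ are logistic and differ by a fixed positive shift, equally spaced steps show that $N(F,G;\epsilon)=O(\log(1/\epsilon))$.

**Theorem 2.2.** *Let $(F,G,p)$ and $(F',G',p')$ be $\epsilon$-close.*

*(i) Under both assumptions, $e(\Theta',\Theta)\le13\,\epsilon\,N(F,G;\epsilon)$.*

*(ii) Under either assumption alone, $e(\Theta',\Theta)\le13\,\epsilon$.*

No smoothness is required here. For example, $F'$ may be an empirical distribution function and $F$ continuous.

Let $\mathcal H(\beta,M)$ be the set of distribution functions whose densities vanish outside $[0,1]$ and satisfy $|f^{(k)}(y)-f^{(k)}(z)|\le M|y-z|^{\beta-k}$ on $\mathbb R$, where $k=\lceil\beta\rceil-1$. These sets decrease as $\beta$ increases.

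**Theorem 2.3.** *Impose both assumptions, and let $(F,G,p)$ and $(F',G',p')$ be $\epsilon$-close.*

*(i) If $F,G\in\mathcal H(\beta,M)$ with $0<\beta<2$, then $e(\Theta',\Theta)\le C\epsilon^{\beta/(\beta+1)}$.*

*(ii) If $F,G,F',G'$ are normal with unit variance and means in $[-M,M]$, then $e(\Theta',\Theta)\le C\epsilon^{2/3}$.*

*The constants depend only on $\beta$ and $M$.*

The proof adds the same noise to both potential outcomes, which leaves $\Delta$ unchanged. The difficulty is that noise widens the band near points where $F$ and $G$ almost touch. In part (i), we offset this by randomizing the scale of the noise.

## 3 Estimation of the Identified Set and Confidence Sets

Write $F(\cdot|x)$, $G(\cdot|x)$, and $p(x)$ for the identified quantities at $X=x$. Fix a constant $M$ that is sufficiently large given $d$ and, where relevant, $\beta$.

**Assumption 3.1.** The $n$ observations are i.i.d. The covariates have a density $f_X\ge1/M$ on $[-1,1]^d$, and $1/M\le p(x)\le1-1/M$. The functions $f_X$, $p$, $F(y|\cdot)$, and $G(y|\cdot)$ are twice continuously differentiable, with derivatives of order at most two bounded by $M$, uniformly in $y$.

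This is a uniform version of Lee's regularity conditions. We use his estimators with the uniform kernel and bandwidth $h=n^{-1/(4+d)}$. Thus $\hat F$ and $\hat G$ are the empirical distribution functions of the treated and untreated outcomes with $X_i\in[-h,h]^d$, and $\hat p$ is the treated share in that window. An estimator based on no observations is defined arbitrarily. Note that $\epsilon_n=h^2=(nh^d)^{-1/2}$.

**Lemma 3.1.** *Let Assumption 3.1 hold and let $\alpha\in(0,1)$. There is $C_\alpha\ge1$, depending only on $(\alpha,d,M)$, such that $(\hat F,\hat G,\hat p)$ is $C_\alpha\epsilon_n$-close to $(F,G,p)$ with probability at least $1-\alpha$.*

Under both assumptions, our confidence set is
$$\hat\Theta_n=\bigcup\big\{\Theta(F',G',p'):\ F'\le G',\ (F',G',p')\text{ is }C_\alpha\epsilon_n\text{-close to }(\hat F,\hat G,\hat p)\big\}.\tag{2}$$
In the normal model, we restrict $F'$ and $G'$ to that model. Under a single assumption, we drop the condition $F'\le G'$ and use the corresponding identified sets.

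## 4 Asymptotic Theory

Let $\Theta_P$ be the identified set when the data have law $P$, and let $\mathcal Q$ be a class of such laws.

A rate $r_n$ is *attainable* on $\mathcal Q$ if, for every $\alpha\in(0,1)$, there are set-valued statistics $\hat\Theta_n$ and a constant $C$ such that
$$\Theta_P\subseteq\hat\Theta_n\quad\text{and}\quad e(\hat\Theta_n,\Theta_P)\le Cr_n$$
on an event of probability at least $1-\alpha$, for all $n$ and all $P\in\mathcal Q$.

It is a *lower rate* if, for every $\alpha\in(0,1)$, there is $c>0$ with the following property. For all large $n$, there are $P_0,P_1\in\mathcal Q$ whose $n$-fold products are within $\alpha$ in total variation and which satisfy $e(\Theta_{P_1},\Theta_{P_0})>cr_n$. A rate with both properties is *optimal*.

A lower rate restricts both estimation and inference. Every estimator has Hausdorff error at least $cr_n/2$ with probability at least $(1-\alpha)/2$ under $P_0$ or $P_1$. Moreover, suppose that a confidence set covers each individual element of $\Theta_P$ with probability at least $1-\alpha$ throughout $\mathcal Q$. Then, with $P_0$-probability at least $1-2\alpha$, it contains a distribution farther than $cr_n$ from $\Theta_{P_0}$.

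Let $\mathcal P$ be the class of laws satisfying Assumption 3.1 and $F(\cdot|x)\le G(\cdot|x)$ for all $x$.

**Theorem 4.1.** *Impose Assumptions 2.1 and 2.2.*

*(i) On the subclass of $\mathcal P$ in which every $F(\cdot|x)$ and $G(\cdot|x)$ is normal with unit variance and mean in $[-M,M]$, the optimal rate is $\epsilon_n^{2/3}$.*

*(ii) On the subclass in which every $F(\cdot|x)$ and $G(\cdot|x)$ belongs to $\mathcal H(\beta,M)$, the optimal rate is $\epsilon_n^{\beta/(\beta+1)}$ if $0<\beta<2$. If $\beta\ge2$, then $\epsilon_n^{2/3}$ is a lower rate, and $\epsilon_n^s$ is attainable for every $s<2/3$.*

*(iii) For any integers $m_n\ge2$, the optimal rate on the subclass with $N(F,G;\epsilon_n)\le m_n$ is $\min\{1,m_n\epsilon_n\}$. In particular, no estimator is uniformly consistent on $\mathcal P$.*

In part (i), normality restricts only the observed outcomes. The law $P_0$ in that part does not depend on $n$: the treatment is a fair coin, and $Y$ is standard normal and independent of $(D,X)$. The upper bounds in parts (ii) and (iii) are attained by the single set (2), which uses neither $\beta$ nor $m_n$.

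The next theorem shows that the loss comes from imposing the assumptions jointly.

**Theorem 4.2.** *Under either Assumption 2.1 or Assumption 2.2 alone, $\epsilon_n$ is attainable on the class of all laws satisfying Assumption 3.1. Under unconfoundedness, $\epsilon_n$ is attainable on the normal class of Theorem 4.1(i).*

Thus, in the normal location model without covariates, the identified set is root-$n$ estimable under unconfoundedness and under each dominance assumption. Under the two dominance assumptions together, the best rate is $n^{-1/3}$.

## 5 Conclusion

Inference in Lee's model can be extended to the identified set at no cost in rate when one dominance assumption is imposed. When both are imposed, a polynomial loss is unavoidable, even for normal outcomes, and smoothness beyond two derivatives does not improve the exponent.

Three questions remain. First, for $\beta\ge2$, Theorem 4.1(ii) determines the exponent but leaves room for a subpolynomial factor. Second, our lower bounds use effect distributions with atoms, and we make no claim about metrics weaker than the supremum norm. Third, we have not studied how to compute (2) efficiently.

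## Appendix A Mathematical Proofs

We repeatedly use maximal coupling. On an enlarged probability space, a variable with law $F'$ can be *replaced* by one with law $F$ that differs from it with probability $\mathrm v(F-F')/2$. The probability of any event changes by at most this amount.

### A.1 Proof of Theorem 2.1

Steps 1–5 prove the lower bound.

**Step 1: Choice of the large scale.** An increasing affine change of the outcome only rescales $\mu$. Let $\hat f(\xi)=\int e^{-i\xi y}f(y)\,dy$. The function $\xi^4|\hat f(\xi)|$ is continuous, is not identically zero, and vanishes at zero and at infinity. Rescale so that it is maximized at $\xi=1$. Then $|\hat f(j)|\le j^{-4}|\hat f(1)|$. Define
$$\theta(y)=\sum_{k\in\mathbb Z}(-1)^kf(y+k\pi).$$
The series converges locally uniformly because $f$ and $f'$ are integrable, and $\theta(y+\pi)=-\theta(y)$.

The $j$th Fourier coefficient of $\theta$ is $\hat f(j)/\pi$ for odd $j$ and zero for even $j$. Hence $\theta$ is $C^2$ and is a positive multiple of $\cos(y-y_0)+r(y)$, where
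$$\|r\|,\ \|r'\|\le\sum_{j=3,5,\dots}j^{-3}<0.06.$$
Its zeros are therefore simple and spaced exactly $\pi$ apart. Translate so that $\theta>0$ on $(0,\pi)$. Then $\theta(0)=\theta(\pi)=0$ and $\theta'(0)=-\theta'(\pi)>0$.

Since $\theta(\pi/2)>0$, a further translation by a multiple of $2\pi$ gives $f(\pi/2)>0$. Fix a nondegenerate closed interval $J\subset(0,\pi)$ on which $f>0$. Put
$$\rho=\theta\,\mathbf 1_{[0,\pi]},\qquad w=\int\rho,\qquad\ell=\pi/\lambda,$$
where $\lambda$ is a large even integer.

**Step 2: An obstruction for equal marginals.** Let $V$ and $W$ both have density $f$. Define the disjoint events
$$E_1=\{V-W\in\pi+2\pi\mathbb Z\},\qquad E_2=\{V-W\in\pm\ell+2\pi\mathbb Z\}.$$
We claim that, for $\eta\ge0$ and small $\ell$,
$$\Pr(E_1)\ge1-w-\eta\ \text{ and }\ \Pr(E_2)\ge w-\eta\quad\Longrightarrow\quad\eta\ge c\ell^2.\tag{A.1}$$

Let $\sigma=(-1)^k$ on $[k\pi,(k+1)\pi)$. For bounded $\pi$-periodic $g$, we have $\int\sigma gf=\int_0^\pi g\theta$. Taking $g=1$ gives $\mathbb E[\sigma(V)+\sigma(W)]=2w$. Hence $E_0=\{\sigma(V)=\sigma(W)=1\}$ has probability at least $w$.

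Both $E_0$ and $E_2$ lie in $E_1^c$, which has probability at most $w+\eta$. Therefore $E_1\cup(E_0\cap E_2)$ has probability at least $1-3\eta$. On this event,
$$\sigma(V)\cos\lambda V+\sigma(W)\cos\lambda W=0.$$
The left side is always bounded by $2$ in absolute value. Taking its expectation gives
$$\Big|\int_0^\pi\theta(y)\cos\lambda y\,dy\Big|\le3\eta.$$
Two integrations by parts and the Riemann–Lebesgue lemma show that the integral is $-\{2\theta'(0)+o(1)\}/\lambda^2$. This proves (A.1).

**Step 3: Moving $\rho$ by $\pm\ell$.** Define the finite sums
$$a_L(y)=\sum_{k\ge0}(-1)^k\rho(y-k\ell),\qquad a_R(y)=\sum_{k\ge1}(-1)^{k-1}\rho(y+k\ell).$$
Both solve $a(y)+a(y-\ell)=\rho(y)$. Hence $s=a_L-a_R$ satisfies $s(y+\ell)=-s(y)$. Also,
$$a_L(y)-\tfrac12\rho(y)=\tfrac12\sum_{j\ge0}\{\rho(y-2j\ell)-2\rho(y-(2j+1)\ell)+\rho(y-(2j+2)\ell)\}.$$
Each second difference is at most $\ell$ times the variation of $\rho'$ on the interval that it spans. Thus $\|a_L-\rho/2\|\le\ell\,\mathrm v(\rho')/2\le C\ell$. The mirror argument applied to $\rho-a_R$ gives $\|a_R-\rho/2\|\le C\ell$. So $\|s\|\le C\ell$.

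Fix a smooth $\chi$ that decreases from $1$ to $0$, with $\chi'$ supported in the interior of $J$. Put
$$a=\chi a_L+(1-\chi)a_R=a_R+\chi s.$$
We check that $0\le a\le\rho$ for small $\ell$. Choose $\tau>0$ such that $J\subset[\tau,\pi-\tau]$ and $\rho$ is monotone on $(-\infty,\tau]$ and on $[\pi-\tau,\infty)$. On the first half-line, $a=a_L$ is an alternating sum of decreasing terms starting with $\rho$. On the second, the same is true of $\rho-a=\rho-a_R$. In between, $\rho$ is bounded away from zero and $a=\rho/2+O(\ell)$.

Move mass $a(y)\,dy$ from $y$ to $y+\ell$, and move the rest of $\rho(y)\,dy$ to $y-\ell$. The resulting density is
$$a(y-\ell)+\rho(y+\ell)-a(y+\ell)=\rho(y)+\zeta(y),$$
where
$$\zeta(y)=(\chi s)(y-\ell)-(\chi s)(y+\ell)=s(y)\{\chi(y+\ell)-\chi(y-\ell)\}.$$
For small $\ell$, the function $\zeta$ is supported in $J$ and $\|\zeta\|\le C\ell^2$. Since $s$ integrates to zero over every interval of length $2\ell$,
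$$\Big|\int_{-\infty}^t\zeta\Big|=\Big|\int_{t-\ell}^{t+\ell}\{\chi(y)-\chi(t)\}s(y)\,dy\Big|\le C_1\ell^3\,\mathbf 1_J(t).\tag{A.2}$$

**Step 4: Completing the coupling.** Take $T>\pi$ as in the theorem, after the normalization. For $y<-T-\pi$, put
$$m(y)=\sum_{k\ge0}(-1)^kf(y-k\pi)\in[0,f(y)].$$
Place mass $m(y)\,dy$ at each of the points $(y,y+\pi)$ and $(y+\pi,y)$ of the plane. The two marginals of this measure have the same density. That density equals $f$ below $-T-\pi$, is at most $f$ on $[-T-\pi,-T)$, and vanishes elsewhere. Its alternating sums along $y+\pi\mathbb Z$ are zero. Treat the right tail symmetrically.

The unused part $f_0$ of $f$ is supported in $[-T-\pi,T+\pi]$, equals $f$ on $J$, and has alternating sum $\theta$. Its $2\pi$-periodization $\bar f_0$ therefore satisfies $\bar f_0-\bar f_0(\cdot+\pi)=\theta$. Hence
$$\bar f_0=\min\{\bar f_0,\bar f_0(\cdot+\pi)\}+\theta_+.$$
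On the circle $\mathbb R/2\pi\mathbb Z$, rotate the first summand by $\pi$, which preserves it. The second summand is the periodization of $\rho$, and we move it as in Step 3. This couples the periodizations of $f_0$ and $f_0+\zeta$.

For small $\ell$, we have $f_0+\zeta\ge0$. Lift the coupling to the line by drawing the two coordinates from $f_0$ and $f_0+\zeta$, conditionally on their residues. Adding the tails gives $(V,W)$ with densities $f$ and $f+\zeta$ such that
$$\Pr(V-W\in S_1)=1-w,\qquad\Pr(V-W\in S_2)=w.$$
Here $S_1$ and $S_2$ are the intersections of $\pi+2\pi\mathbb Z$ and $\pm\ell+2\pi\mathbb Z$ with $[-2T-2\pi,2T+2\pi]$. They are symmetric, and their sizes are bounded independently of $\ell$.

**Step 5: The lower bound.** For small $\mu$, both $F_*(y+\mu)-F_*(y)$ and $F_*(y)-F_*(y-\mu)$ are at least $c_1\mu$ on $J$. Take the largest admissible $\ell$ with $C_1\ell^3\le c_1\mu$, so that $\ell\asymp\mu^{1/3}$. By (A.2), the distribution function of $W$ lies between $F=F_*(\cdot-\mu)$ and $G=F_*(\cdot+\mu)$.

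Use $W$ as the unobserved potential outcome in both groups. Obtain the observed outcome by replacing $V$ with a variable of law $F$ or $G$, at cost $O(\mu)$. This gives $H\in\Theta_\mu$ with
$$H(S_1)\ge1-w-C\mu,\qquad H(S_2)\ge w-C\mu.$$

Every $H'\in\Theta_0$ is the law of a difference of two variables with density $f$. Moreover, $|H(S_i)-H'(S_i)|\le2|S_i|\,\|H-H'\|$. By (A.1), $C(\mu+\|H-H'\|)\ge c\ell^2$. Hence $\|H-H'\|\ge c\mu^{2/3}$ for small $\mu$.

The upper bound uses a lemma that we also need for Theorem 2.3. Let $K_ub(y)=(2u)^{-1}\int_{y-u}^{y+u}b$, and note that $\mathrm v(K_ub)\le\|b\|_1/u$.

**Lemma A.1.** *Let $F$ and $L\le U$ be continuous distribution functions, and put $\gamma=U-L$. Let $V'\sim F'$ and $W'\sim A'$. Put $q=\operatorname{med}(L,A',U)-L$, and suppose that*
$$\|F'-F\|_1+\|A'-L-q\|_1\le\eta.$$
*Let $u_j>0$, let $w_j\ge0$ sum to one, and let $\chi_j:\mathbb R\to[0,1]$ be Lipschitz, with*
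$$\sum_jw_j(1-\chi_j)K_{u_j}\gamma\le\gamma.\tag{A.3}$$
*Then the distance from the law of $V'-W'$ to $\mathcal T(F;L,U)$ is at most*
$$\sum_jw_j\Big\{\frac\eta{u_j}+\mathrm v(K_{u_j}F-F)+\mathrm v(K_{u_j}L-L)+\mathrm v(\chi_jK_{u_j}q)\Big\}.$$

*Proof.* We may assume that the bound is finite. Add to both $V'$ and $W'$ the same independent noise, which is uniform on $[-u_j,u_j]$ with probability $w_j$. The difference is unchanged, and the marginals become $\bar F=\sum_jw_jK_{u_j}F'$ and $\bar A=\sum_jw_jK_{u_j}A'$.

Since $0\le q\le\gamma$, condition (A.3) shows that the continuous function
$$B=L+\sum_jw_j(1-\chi_j)K_{u_j}q$$
lies between $L$ and $U$. Its running maximum $A(y)=\sup_{z\le y}B(z)$ is a distribution function in the band. As measures,
$$dA\le(dB)_+\le d\bar A+|d(B-\bar A)|,$$
so $\mathrm v(A-\bar A)/2\le\mathrm v(B-\bar A)$.

Replace the marginals $\bar F$ and $\bar A$ by $F$ and $A$. The bound follows from
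$$\bar F-F=\sum_jw_j\{K_{u_j}(F'-F)+K_{u_j}F-F\},$$
$$\bar A-B=\sum_jw_j\{K_{u_j}(A'-L-q)+K_{u_j}L-L+\chi_jK_{u_j}q\}.\qquad\square$$

To finish the proof of Theorem 2.1, apply the lemma to each group with $F=L=U=F_*$, $\eta=3\mu$, and a single scale $u$. Here $\gamma=q=0$ and $\mathrm v(K_uF_*-F_*)\le u^2\|f''\|_1$. Hence $e(\Theta_\mu,\Theta_0)\le3\mu/u+Cu^2$. Take $u=\mu^{1/3}$. $\square$

### A.2 Proof of Theorem 2.2

We use two standard results.

- *Minimax theorem* (Sion, 1958). For a separately continuous biaffine function on a product of convex sets, the first of which is compact, $\min\sup=\sup\min$.
- *Kantorovich duality* (Villani, 2003, Theorem 1.3). Let $\Gamma$ be bounded and continuous on a product of Polish spaces. Its largest integral over couplings of $F$ and $\nu$ is the infimum of $\int\phi\,dF+\int\psi\,d\nu$ over bounded continuous $\phi,\psi$ with $\phi+\psi\ge\Gamma$.

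**Lemma A.2.** *Let $(V',W',Z')$ be real random variables such that $V'\sim F'$ and $Z'$ takes at most $N$ values. Let $\|F-F'\|\le\epsilon$. There are random variables $(V,W,Z,W^*)$ with the following properties:*

- *$V\sim F$, and $(W,Z)$ has the law of $(W',Z')$;*
- *$W^*$ lies between $W$ and $Z$;*
- *the distribution functions of $V-W^*$ and $V'-W'$ are within $N\epsilon$.*

*Proof.* Let $\nu$ be the law of $(W',Z')$ on $\mathbb R\times\{z_1,\dots,z_N\}$, and let $H'$ be the law of $V'-W'$. Let $\mathcal K$ be the set of laws of $V-W^*$ under the first two properties. It is convex and weakly compact, because the corresponding joint laws form a tight, closed, convex set.

Integration by parts gives $\|H-H'\|=\sup_g\int g\,d(H'-H)$, where $g$ ranges over the $C^1$ functions with compactly supported derivative and $\mathrm v(g)\le1$. By the minimax theorem, it suffices to show, for each such $g$, that
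$$\int g\,dH'\le\max_{H\in\mathcal K}\int g\,dH+N\epsilon.\tag{A.4}$$

Let $\Gamma(y,w,z)$ be the maximum of $g(y-u)$ over $u$ between $w$ and $z$. This function is bounded and continuous. Taking $W^*$ to be the smallest maximizer shows that the maximum in (A.4) is the largest integral of $\Gamma$ over couplings of $F$ and $\nu$.

Let $(\phi,\psi)$ be dual feasible. Then $\phi$ is bounded below by the feasible potential
$$\tilde\phi(y)=\sup_{w,k}\{\Gamma(y,w,z_k)-\psi(w,z_k)\}=\max_k\phi_k(y),$$
where
$$\phi_k(y)=\sup_u\{g(y-u)+b_k(u)\},\qquad b_k(u)=\sup\{-\psi(w,z_k):u\text{ is between }w\text{ and }z_k\}.$$
Each $\phi_k$ is Lipschitz. Each $b_k$ is nondecreasing up to $z_k$ and nonincreasing from $z_k$ on.

We claim that $\mathrm v(\phi_k)\le1$. This is a form of the principle that dilation by a unimodal function creates no new maxima (Jackway and Deriche, 1996). Put $g_k(y)=g(y-z_k)+b_k(z_k)$, so that $g_k\le\phi_k$. Suppose that $\phi_k(y)>t$, and choose $u$ with $g(y-u)+b_k(u)>t$. For every $u'$ between $u$ and $z_k$,
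$$\phi_k(y-u+u')\ge g(y-u)+b_k(u')>t.$$
At $u'=z_k$, the middle expression is $g_k(y-u+z_k)$. So $\{\phi_k>t\}$ contains $\{g_k>t\}$, and each of its components meets that set.

Consequently, $\mathrm v(\mathbf 1\{\phi_k>t\})\le\mathrm v(\mathbf 1\{g_k>t\})$. Integrating over $t$ and using the coarea formula gives $\mathrm v(\phi_k)\le\mathrm v(g_k)\le1$.

It follows that $\mathrm v(\tilde\phi)\le\sum_k\mathrm v(\phi_k)\le N$. Hence
$$\int g\,dH'\le\mathbb E\,\Gamma(V',W',Z')\le\int\tilde\phi\,dF'+\int\psi\,d\nu\le\int\phi\,dF+\int\psi\,d\nu+N\epsilon.$$
Taking the infimum over $(\phi,\psi)$ proves (A.4). $\square$

We now prove that, if $F',L',U'$ are within $\epsilon$ of $F,L,U$, then
$$e\big(\mathcal T(F';L',U'),\mathcal T(F;L,U)\big)\le12N\epsilon,\qquad N=N(L,U;\epsilon).\tag{A.5}$$

Let $S$ attain the staircase number. Take $V'\sim F'$ and $W'\sim A'$ with $L'\le A'\le U'$. Let $Z'\sim S$ be comonotone with $W'$. The maximum and minimum of $W'$ and $Z'$ have distribution functions $\min(A',S)$ and $\max(A',S)$. Therefore the variable $W^*$ of Lemma A.2 has a distribution function $A^*$ with $L-\epsilon\le A^*\le U+\epsilon$.

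To return to the band, put
$$A=\operatorname{med}\big(L,\ \operatorname{med}(A^*-\epsilon,S,A^*+\epsilon),\ U\big).$$
This is a distribution function in the band, and $\|A-A^*\|\le\epsilon$. On each of the $N+1$ intervals where $S$ has a constant value $s$, we have $L\le s+\epsilon$ and $U\ge s-\epsilon$. Split such an interval into three subintervals.

- Where $A^*<s-2\epsilon$, we have $A-A^*=\epsilon$.
- Where $A^*>s+2\epsilon$, we have $A-A^*=-\epsilon$.
- Where $|A^*-s|\le2\epsilon$, we have $|A-s|\le\epsilon$. By monotonicity, $A-A^*$ has variation at most $6\epsilon$ there.

There are at most $3N+2$ junctions between subintervals, and each adds at most $2\epsilon$. Thus $\mathrm v(A-A^*)\le(12N+10)\epsilon\le22N\epsilon$. Replacing $W^*$ by a variable with law $A$ costs at most $11N\epsilon$, which proves (A.5).

Apply (A.5) to both terms of (1). Reflection preserves the distance, and changing $p$ costs at most $\epsilon$. This proves part (i). For part (ii), a point mass far to the left shows that $N(F,1;\epsilon)=1$, and one far to the right shows that $N(0,G;\epsilon)=1$. $\square$

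### A.3 Proof of Theorem 2.3

We may assume that $\epsilon\le1$. Changing $p$ costs at most $\epsilon$, so we treat the groups separately. In each group, we apply Lemma A.1 with $(L,U)=(F,G)$ to the observed and unobserved potential outcomes $V'$ and $W'$.

**Part (i).** Project $V'$ and $W'$ onto $[0,1]$. This costs at most $4\epsilon$, and afterwards we may take $\eta=2\epsilon$. For all $u>0$, both $\mathrm v(K_uF-F)$ and $\mathrm v(K_uG-G)$ are at most $Cu^\beta$.

Let $\kappa=|\gamma''|$ if $\beta>1$, and let $\kappa=0$ otherwise. Put $\Lambda_u=u^{\beta+1}+u^2\kappa$. Taylor's theorem gives
$$\gamma(y+t)+\gamma(y-t)\le2\gamma(y)+C\Lambda_u(y)\qquad(|t|\le u).\tag{A.6}$$
With $b=\min(2,\beta+1)>\beta$, we have $\Lambda_u\le(u/r)^b\Lambda_r$ for $u\le r$.

Fix $a\in(\beta,b)$, and let $R\ge1$ be a constant to be chosen. For $j\ge0$, set
$$u_j=2^j\epsilon^{1/(\beta+1)},\qquad w_j=(1-2^{-a})2^{-aj},$$
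$$B_j=\{\gamma\le R\Lambda_{u_j}\},\qquad\chi_j(y)=\big(1-\operatorname{dist}(y,B_j)/u_j\big)_+.$$
The sets $B_j$ increase, and they equal $\mathbb R$ once $u_j\ge1$.

We first verify (A.3) at a point $y$. Let $k$ be the first index with $y\in B_k$. The terms with $j\ge k$ vanish, which settles the case $k=0$. If $k\ge1$, then $\Lambda_{u_{k-1}}(y)<\gamma(y)/R$. By (A.6),
$$\sum_{j<k}w_jK_{u_j}\gamma\le(1-2^{-ak})\gamma+\frac{C\gamma}R\sum_{j<k}2^{-aj-b(k-1-j)}\le\Big(1-2^{-ak}+\frac{C'2^{-ak}}R\Big)\gamma$$
at $y$. The constant $C'$ does not depend on $R$. Choosing $R\ge C'$ gives (A.3).

Next we show that, for $u=u_j$,
$$\mathrm v(\chi_jK_uq)\le Cu^\beta.\tag{A.7}$$
If $u\ge1$, then $\chi_j=1$ and the left side is at most $2$. So let $u<1$.

If $\chi_j(y)>0$, there is $z\in B_j$ with $|y-z|\le u$. By (A.6), the nonnegativity of $\gamma$, and the Hölder condition,
$$\gamma(y)\le2\gamma(z)+C\Lambda_u(z)\le R'\Lambda_u(y)$$
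for a constant $R'$. At such points, $0\le q\le\gamma$ and (A.6) give $K_uq\le C\Lambda_u$ and $|(K_uq)'|\le C\Lambda_u/u$. Also, $|\chi_j'|\le1/u$, and $K_uq$ vanishes outside $[-1,2]$. Thus
$$\mathrm v(\chi_jK_uq)\le Cu^\beta+Cu\int_E\kappa,\qquad E=\{y\in[0,1]:\gamma\le R'\Lambda_u\}.$$

It remains to prove $\int_E\kappa\le Cu^{\beta-1}$ for $1<\beta<2$. The points with $\kappa\le u^{\beta-1}$ contribute at most $u^{\beta-1}$. For $k\ge0$, put $t_k=2^ku$ and
$$E_k=E\cap\{t_k^{\beta-1}<\kappa\le t_{k+1}^{\beta-1}\}.$$
Since $\kappa$ is bounded, $E_k$ is empty unless $t_k\le C$.

Cover $[0,1]$ by at most $C/t_k$ intervals, on each of which $\gamma''$ varies by at most $t_k^{\beta-1}/2$. If such an interval $I$ meets $E_k$, then $|\gamma''|\ge t_k^{\beta-1}/2$ on $I$. On $E_k$ itself, $0\le\gamma\le Cu^2t_k^{\beta-1}$.

If $I\cap E_k$ has measure greater than $2r$, it contains three points at mutual distances at least $r$. The second divided difference of $\gamma$ at these points equals $\gamma''/2$ at some point of $I$. Hence
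$$t_k^{\beta-1}/4\le Cu^2t_k^{\beta-1}/r^2,$$
so $I\cap E_k$ has measure at most $Cu$. Therefore $\int_{E_k}\kappa\le Cu\,t_k^{\beta-2}$. Since $\beta<2$, these bounds sum to at most $Cu^{\beta-1}$. This proves (A.7).

Because $a>\beta$, Lemma A.1 now bounds the distance by
$$4\epsilon+C\sum_jw_j(\epsilon/u_j+u_j^\beta)\le C\epsilon^{\beta/(\beta+1)}.$$

**Part (ii).** Corresponding means differ by at most $C\epsilon$, so we may take $\eta=C\epsilon$. Let $\varphi$ be the standard normal density, and let $m_0\le m_1$ be the means of $G$ and $F$. Then $\gamma(y)=\int_{m_0}^{m_1}\varphi(y-m)\,dm$. The inequality
$$\tfrac12\{\varphi(z+t)+\varphi(z-t)\}\le\varphi(z)\cosh(tz)\le\varphi(z)e^{t^2z^2/2}$$
gives $K_u\gamma(y)\le\gamma(y)e^{u^2(y^2+M^2)}$. Hence (A.3) holds with a single scale $u\le1$ and $\chi(y)=1-e^{-u^2(y^2+M^2)}$.

The function $K_uq$ is a difference of two distribution functions that lie between $K_uF$ and $K_uG$. Their second moments are therefore bounded, and
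$$\mathrm v(\chi K_uq)\le u^2\int(y^2+M^2)\,|dK_uq|+2u^2\int|y|\,K_u\gamma\,dy\le Cu^2.$$
Lemma A.1 gives the bound $C(\epsilon/u+u^2)$. Take $u=\epsilon^{1/3}$. $\square$

### A.4 Proof of Lemma 3.1

The number $n_1$ of treated observations in the window is binomial with mean at least $c\epsilon_n^{-2}$. By Chebyshev's inequality, it is at least half its mean with probability $1-O(\epsilon_n^2)$.

Given $n_1$, the outcomes of these observations are i.i.d. Their law $\bar F$ is the average of $F(\cdot|x)$ over the window with weight $p(x)f_X(x)$. This weight is Lipschitz and bounded away from zero, so the weighted mean of $x$ is $O(h^2)$. A second-order expansion gives $\|\bar F-F\|\le Ch^2$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\Pr(\|\hat F-\bar F\|>t\mid n_1)\le2e^{-2n_1t^2}$. The same argument applies to $\hat G$, and to $\hat p$ with $D$ as the outcome. This proves the lemma for large $n$. Enlarging $C_\alpha$ covers the remaining $n$. $\square$

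### A.5 Proof of Theorem 4.1

**Upper bounds.** On the event of Lemma 3.1, the true triple occurs in (2), and every triple in (2) is $2C_\alpha\epsilon_n$-close to it. Apply Theorems 2.2(i) and 2.3, noting that $N$ is nonincreasing in $\epsilon$ and that $e\le1$. For $\beta\ge2$, apply Theorem 2.3(i) with an exponent arbitrarily close to $2$.

**Reduction of the lower bounds to paths.** Consider a path $F_t\le G_t$, $0\le t\le t_0$, with two properties:

- the first two derivatives in $t$ are continuous and uniformly bounded;
- the squared Hellinger distances from $F_t$ to $F_0$ and from $G_t$ to $G_0$ are at most $Ct^2$.

The path may depend on $n$, but these constants may not.

Let $X$ be uniform on $[-1,1]^d$, and let $D$ be an independent fair coin. Under $P_0$, the observed outcomes have laws $(F_0,G_0)$ at every $x$. Under $P_1$, they have laws $(F_{t(x)},G_{t(x)})$, where
$$t(x)=\mu\,\omega(x/h),\qquad\mu=c_0\epsilon_n=c_0h^2.$$
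Here $\omega$ is smooth, takes values in $[0,1]$, is supported in $[-1,1]^d$, and has $\omega(0)=1$.

For small $c_0$, both laws belong to $\mathcal P$. The squared Hellinger distance between the samples is at most $Cn\mu^2h^d=Cc_0^2$. Their total variation distance is therefore at most $\alpha$ if $c_0$ is small. It remains to bound $e(\Theta_{P_1},\Theta_{P_0})$ from below for suitable paths.

**Part (i), and part (ii) with $\beta\ge2$.** Take $F_t=F_*(\cdot-t)$ and $G_t=F_*(\cdot+t)$. In part (i), let $F_*$ be standard normal. In part (ii), let its density be the square of a smooth function with compact support in $(0,1)$. Both paths have the required properties, and Theorem 2.1 gives the bound $c\mu^{2/3}$.

**Part (ii) with $\beta<2$.** Let $Q$ have a smooth density with compact support in $(0,1)$. Let $b\ge0$ be a nonzero smooth function on whose support this density is positive. Put $\ell=\mu^{1/(\beta+1)}$ and
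$$F_*(y)=Q(y)+\tfrac\mu2b(y)\sin(\pi y/\ell),\qquad F_t=F_*-tb,\qquad G_t=F_*+tb.$$
The $j$th derivative of the oscillating term is $O(\ell^{\beta+1-j})$. So for small $t$ and $\mu$, the path lies in $\mathcal H(\beta,M)$ and has the required properties.

Suppose that $V$ and $W$ both have law $F_*$. The variable $\cos(\pi V/\ell)+\cos(\pi W/\ell)$ vanishes when $|V-W|=\ell$. Taking expectations and integrating by parts gives
$$\Pr(|V-W|\ne\ell)\ge\int\cos(\pi y/\ell)\,dF_*=\frac{\pi\mu}{2\ell}\int b(y)\sin^2(\pi y/\ell)\,dy+O(\ell^2)\ge c\ell^\beta.$$
Hence every element of $\Theta_{P_0}$ gives $\{-\ell,\ell\}$ probability at most $1-c\ell^\beta$.

Now take $V\sim F_*$ and $W=V\pm\ell$, with an independent fair sign. Let
$$A(y)=Q(y)-\tfrac\mu2b(y)\sin(\pi y/\ell).$$
For small $\mu$, this is a distribution function with $F_\mu\le A\le G_\mu$. The distribution function of $W$ is $\{F_*(\cdot+\ell)+F_*(\cdot-\ell)\}/2$, and its difference from $A$ has total variation $O(\ell^2)$.

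Replace $W$ by a variable with law $A$, and use it as the unobserved outcome in both groups. Obtain the observed outcome by replacing $V$ with a variable of law $F_\mu$ or $G_\mu$. The resulting element of $\Theta_{P_1}$ gives $\{-\ell,\ell\}$ probability at least $1-C(\ell^2+\mu)$. Since $\ell^2+\mu=o(\ell^\beta)$,
$$e(\Theta_{P_1},\Theta_{P_0})\ge c\ell^\beta=c\mu^{\beta/(\beta+1)}.$$

**Part (iii).** Write $m=m_n$. Let $F_t=F$ be uniform on $\bigcup_{j=1}^m[4j,4j+1]$, and let $G_0$ be uniform on $\bigcup_{j=1}^m[4j-1,4j]$. For $t\le1/2$, put
$$G_t=G_0+tG_0(1-G_0).$$
The density ratio is $1+t(1-2G_0)$, so the path has the required properties. The uniform distribution on $\{4,8,\dots,4m\}$ lies between $F$ and $G_t$, so the staircase number is at most $m$.

Under $P_0$, we have $F=G_0=j/m$ on $[4j+1,4j+3]$ for $j=0,\dots,m$. No unobserved outcome can fall in the interior of these intervals. The event $\Delta=2$ would almost surely require this, so it has probability zero under every element of $\Theta_{P_0}$.

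Under $P_1$, put $\tau_j=\min(\mu,1/m)\,(j/m)(1-j/m)$ for $1\le j<m$. Within the treated group, select at random a subpopulation of mass $\tau_j$ from those with $Y_1\in[4j+4,4j+5]$, and give it $Y_0=Y_1-2$. Give everyone else, in both groups, a zero effect.

The resulting $F_{0|1}$ is at least $F$. It is at most $j/m+\tau_j\le G_\mu$ on $[4j+2,4j+4]$, and at most $(j+1)/m\le G_\mu$ on $[4j+4,4j+5]$. Elsewhere it equals $F$. So both assumptions hold, and
$$\Pr(\Delta=2)=\tfrac12\sum_j\tau_j=\min(\mu,1/m)\,\frac{m^2-1}{12m}\ge\frac{\min(m\mu,1)}{16}.$$
Therefore $e(\Theta_{P_1},\Theta_{P_0})\ge\min(m\mu,1)/32$. Taking $m_n=\lceil2/\epsilon_n\rceil$ shows that uniform consistency on $\mathcal P$ is impossible. $\square$

### A.6 Proof of Theorem 4.2

The first claim follows from Lemma 3.1 and Theorem 2.2(ii). For the second, take the union of $\mathcal T(F';G',G')$ over the pairs in the normal model that are within $C_\alpha\epsilon_n$ of $(\hat F,\hat G)$. On the event of Lemma 3.1, these pairs include $(F,G)$, and each satisfies $\mathrm v(F'-F)+\mathrm v(G'-G)\le C\epsilon_n$. Replacing both marginals proves the claim. $\square$
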